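# Residue-Based Reformulation of Probabilistic Constraints with Logarithmically Many Variables and Inequalities per Random Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint probabilistic constraints with $d$ random right-hand sides and finitely many scenarios. The pattern-based deterministic equivalent of Lejeune (2012) has one binary variable per cut point and up to $n_1\cdots n_d$ constraints, where $n_j$ is the number of cut points of component $j$. For rational data, we construct in polynomial time an exact mixed-integer linear reformulation that adds only $O(\sum_j\log n_j)$ variables and inequalities in total, whatever the number of scenarios. This order is worst-case optimal when $d\ge2$ and the $n_j$ are equal and at least four. The reformulation uses $2d+1$ general integer variables and coefficients of large, though polynomial, bit length. For fixed $d\ge 2$, both features are necessary. If $N$ scenarios remain distinct after binarization, then forbidding general integer variables, or limiting coefficients to $O(\log N)$ bits, forces $\Omega(\sqrt N)$ variables and inequalities in the worst case. For fixed $d$, we match this bound with a mixed-binary reformulation whose coefficients are simple expressions in the data. The results concern the size of formulations, not solution times.

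*Subject classifications:* Programming: stochastic; Programming: integer; Probabilistic Constraint; Cut Point; Formulation Size

## 1. Problem Formulation, Literature Review, and Contributions

We consider the problem

$$\begin{aligned}\min\ & q^{\mathsf T}x\\ \text{subject to }& Ax\ge b,\quad x\ge 0\\ &\mathbb P(h_jx\ge\xi_j,\ j\in J)\ge p ,\end{aligned}\tag{1}$$

where $J=\{1,\dots,d\}$ and $0<p\le1$. The random vector $\xi$ has a finite set $\Omega$ of realizations, each with positive probability, and its components may be dependent. Let $F$ be its distribution function and $F_j$ the marginals. The probabilistic constraint says that $(h_jx)_{j\in J}$ belongs to

$$Y=\{y\in\mathbb R^d: F(y)\ge p\}.$$

**Definition 1** *A **formulation** of a set is a system of linear inequalities, in the original variables and in auxiliary ones, whose solutions project exactly onto the set. Each auxiliary variable is declared continuous, binary, or general integer. The **size** is the number of auxiliary variables plus the number of inequalities, an equation counting as two. A formulation is **mixed-binary** if it has no general integer variable.*

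Substituting $y_j=h_jx$ in a formulation of $Y$ gives a deterministic equivalent of (1) for all $q,A,b,h$. We ask how small such a formulation can be.

### 1.1. Literature Review

Exact formulations of $Y$ come from three sources; see Küçükyavuz and Jiang (2022) for a survey.

The first is the set of minimal, or $p$-efficient, points of $Y$ (Prékopa, 1990; Dentcheva et al., 2000). The resulting disjunction has one term per point, and there can be exponentially many in $d$. Logarithmic encodings (Vielma and Nemhauser, 2011; Huchette and Vielma, 2019) reduce the number of binary variables, but they keep a continuous multiplier for each point.

The second attaches a binary variable to each scenario (Ruszczyński, 2002; Luedtke et al., 2010). Much work has gone into strengthening and solving this model (Küçükyavuz, 2012; Vielma et al., 2012; Lv et al., 2024; Davarnia and Rahimian, 2025). After preprocessing, its size is still at least linear in the number of remaining scenarios.

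The third is the Boolean method of Lejeune (2012), whose Theorem 26 gives the deterministic equivalent `DEIP`. If component $j$ has $n_j$ cut points, `DEIP` has $n=\sum_jn_j$ binary variables. It also has one constraint for each $p$-insufficient point of the grid of cut points, and these can be a constant fraction of the $\prod_j n_j$ grid points. Kogan and Lejeune (2014) proposed a threshold description in place of such constraints, but it is not exact in general (Kogan et al., 2016). Extensions of the method include Lejeune and Margot (2016) and Ma et al. (2026).

Rows alone can be removed from a bounded integer program by aggregation (Bradley, 1971), which keeps all the columns. We know of no earlier exact formulation of $Y$ whose worst-case size is sublinear in $n$, or in the number of scenarios, even for $d=2$.

### 1.2. Motivation and Contributions

The Boolean method aims at a model that does not grow with the scenario set. We show that this can be achieved for rows and columns together, and with exponentially fewer variables than there are cut points.

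Let $L=\sum_j\lceil\log_2n_j\rceil$. Let $N$ be the number of scenarios that remain distinct after binarization, so that $L\le d\lceil\log_2N\rceil$. When the probabilities are rational, let $D$ be a common denominator. Table 1 summarizes the upper bounds. The main result is Theorem 8.

**Table 1** Exact Formulations of $Y$

| Formulation | Integer variables | Size | Restrictions |
|---|---|---|---|
| `DEIP` | $n$ binary | up to order $\prod_jn_j$ | none |
| Scenario-based | at least $N-1$ binary | $\Omega(N)$ | none |
| Theorem 8 | $L$ binary, $2d+1$ general | $11L+7d+3$ | rational data, long coefficients |
| Theorem 11 | binary only | $O(L\sqrt N\log(2ND))$ | rational probabilities, long coefficients |
| Theorem 13 | binary only | $O(\sqrt N)$ | fixed $d$ |

Theorem 15 shows that Theorem 8 is worst-case optimal up to a constant factor when $d\ge2$ and $n_1=\dots=n_d\ge4$. It shows the same for Theorem 13 among mixed-binary formulations, for each fixed $d\ge2$.

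The main idea is to give each scenario its own modulus. The residues of a single number then record which scenarios are covered, and the fractional part of a fixed multiple of that number reveals their total probability.

Several ingredients are borrowed:

- Storing a list in the residues of one integer goes back to Gödel. Del Pia (2026) uses residue encodings in hardness proofs for integer programs.
- Reading a table from the digits of a long number is the bit-extraction technique (Bartlett et al., 1998; see also Nguyen and Pak, 2019). Kratsch (2013) multiplies by a variable power of two with logarithmically many linear constraints, and Lemma 7 uses the same device.
- The grouping in Theorem 11 follows the square-root protocols of Aaronson and Wigderson (2009) and Williams (2016). The recursion behind Theorem 13 is in the style of multilevel range searching (Bentley and Maurer, 1980).
- The lower bounds use the midpoint argument of Lubin et al. (2022) and a parameter count like that of Fiorini et al. (2012).

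Section 2 derives the residue representation and Section 3 the logarithmic deterministic equivalent. Section 4 treats mixed-binary formulations, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Representation of $(F,p)$ by Residues

### 2.1. Binarization of the Distribution

**Definition 2** *The **cut points** $c_{0j}<\dots<c_{n_j-1,j}$ of component $j$ are the values $c$ taken by $\xi_j$ with $F_j(c)\ge p$. The **rank vector** of a realization $\omega$ has components $\min\{i:\omega_j\le c_{ij}\}$.*

These are the sufficient-equivalent cut points of Lejeune (2012), taken over his extended set of realizations and numbered from zero. A component with $n_j=1$ only contributes the inequality $y_j\ge c_{0j}$. We set such components aside and assume $n_j\ge2$, so that $d\le L$.

We merge realizations with equal rank vectors. Let $r^k$, $k\in K=\{1,\dots,N\}$, be the distinct rank vectors and $\pi_k$ their probabilities. Note that $n_j\le N\le|\Omega|$.

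Put $\ell_j=\lceil\log_2n_j\rceil$, and set $c_{ij}=c_{n_j-1,j}$ for $n_j\le i<2^{\ell_j}$. A vector $\beta\in\{0,1\}^L$ encodes the grid point $a$ with

$$a_j=\sum_{l=0}^{\ell_j-1}2^l\beta_{jl},\qquad j\in J. \tag{2}$$

Let $c(a)=(c_{a_jj})_{j\in J}$. Let $\chi_k(a)=1$ if $r^k\le a$ and $\chi_k(a)=0$ otherwise, and define

$$\Phi(a)=\sum_{k\in K}\pi_k\chi_k(a).$$

**Lemma 3** *A vector $y$ belongs to $Y$ if and only if some grid point $a$ satisfies $\Phi(a)\ge p$ and $y\ge c(a)$.*

**Proof:** A realization is at most $c(a)$ exactly when its rank vector is at most $a$. Hence $F(c(a))=\Phi(a)$, which proves sufficiency. Conversely, let $y\in Y$. Since $F_j(y_j)\ge p>0$, there is a largest value of $\xi_j$ not exceeding $y_j$, and it is a cut point $c_{a_jj}$. Then $y\ge c(a)$ and $F(c(a))=F(y)\ge p$. □

**Example 1** *In the ten-scenario example of Lejeune (2012), $p=0.7$ and the cut points are $4,5,6$ and $8,9,10$. The rank vectors are $(0,0)$, $(2,0)$, $(0,1)$, $(1,2)$, with probabilities $0.5$, $0.2$, $0.2$, $0.1$. Thus $\Phi(a)\ge p$ if and only if $a_1\ge2$ or $a_2\ge1$.*

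### 2.2. Simultaneous Comparison with All Realizations

For a binary variable $\beta$ and affine expressions $f_0,f_1$, we write $w=[\beta;f_0,f_1]_M$ for the four inequalities

$$-M\beta\le w-f_0\le M\beta,\qquad -M(1-\beta)\le w-f_1\le M(1-\beta),$$

and call them a **switch**. The following is immediate.

**Lemma 4** *If $|f_0-f_1|\le M$, the switch holds if and only if $w=f_\beta$.*

For the rest of Section 2, the $\pi_k$ are rational with common denominator $D$. Put $\Lambda=\log_2(2ND)$. Let $m_k$ be the least power of the $k$th prime that is at least $4ND$. These moduli are pairwise coprime. They have $O(\Lambda)$ bits, because the $k$th prime is $O(k^2)$.

Fix a nonempty $G\subseteq K$ and let $P_G=\prod_{k\in G}m_k$. By the Chinese remainder theorem, for each $j$ and $0\le l<\ell_j$ there is an integer $0\le E_{jl}<P_G$ with

$$E_{jl}\equiv\text{the binary digit of }r^k_j\text{ of weight }2^l\pmod{m_k},\qquad k\in G.$$

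With $M=2(2P_G)^L$, consider the system

$$w_{j,l+1}=\big[\beta_{jl};\ (1-E_{jl})w_{jl},\ \ (1-E_{jl})w_{j0}+E_{jl}w_{jl}\big]_M,\qquad j\in J,\ 0\le l<\ell_j. \tag{3}$$

Here $w_{10}$ is the constant $1$, and $w_{j+1,0}$ is another name for $w_{j,\ell_j}$. We call $t_G=w_{d,\ell_d}$ the output. System (3) has $L$ continuous variables and $4L$ inequalities, regardless of $|G|$.

**Lemma 5** *For every $\beta\in\{0,1\}^L$, system (3) has a unique solution. Its output is an integer with $|t_G|\le(2P_G)^L$, and*

$$t_G\equiv\chi_k(a)\pmod{m_k},\qquad k\in G. \tag{4}$$

**Proof:** *(i)* Uniqueness and magnitude: Take the switches in lexicographic order of $(j,l)$. Suppose that the first $i<L$ switches determine their variables as integers of absolute value at most $(2P_G)^i$. Both $|E_{jl}|$ and $|1-E_{jl}|$ are at most $P_G$. The two candidates in the next switch are therefore integers of absolute value at most $(2P_G)^{i+1}$. They differ by at most $M$, and Lemma 4 completes the induction.

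*(ii)* Residues: Fix $k\in G$ and $j\in J$. Let $\epsilon_l=1$ if $(r^k_j\bmod 2^l)\le(a_j\bmod2^l)$, and $\epsilon_l=0$ otherwise. We claim that $w_{jl}\equiv\epsilon_lw_{j0}\pmod{m_k}$. This holds for $l=0$. Let $\rho$ be the digit of $r_j^k$ of weight $2^l$. Reducing the selected candidate in (3) modulo $m_k$ gives

$$w_{j,l+1}\equiv\begin{cases}w_{j0}&\text{if }\rho<\beta_{jl},\\ w_{jl}&\text{if }\rho=\beta_{jl},\\ 0&\text{if }\rho>\beta_{jl}.\end{cases}$$

In these three cases $\epsilon_{l+1}$ equals $1$, $\epsilon_l$ and $0$, respectively, which proves the claim. Thus, modulo $m_k$, component $j$ multiplies its input $w_{j0}$ by the indicator of $r^k_j\le a_j$. Taking $j=1,\dots,d$ in turn gives (4). □

### 2.3. Recovery of the Probability

Decoding the residues one at a time would take $N$ integer variables. The next lemma tests their weighted sum with a single one. Define

$$\gamma_k=\lceil m_k\pi_k/2\rceil,\qquad \alpha_G=\sum_{k\in G}\frac{\gamma_k}{m_k},\qquad \bar p=\frac{\lceil pD\rceil}{D}.$$

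**Lemma 6** *Let $\mathcal G$ be a partition of $K$. For each $G\in\mathcal G$, let $t_G$ be the output of its own copy of (3), all copies sharing the same $\beta$. Then $\Phi(a)\ge p$ if and only if some integer $z$ satisfies*

$$\frac{\bar p}{2}\ \le\ \sum_{G\in\mathcal G}\alpha_Gt_G-z\ \le\ \frac34 . \tag{5}$$

*Any such $z$ has $|z|\le1+\max_G|t_G|$.*

**Proof:** By (4), $(t_G-\chi_k(a))/m_k$ is an integer for $k\in G$. Hence $\sum_G\alpha_Gt_G$ differs by an integer from

$$\sigma=\sum_{k\in K}\chi_k(a)\frac{\gamma_k}{m_k}.$$

Since $0\le\gamma_k/m_k-\pi_k/2\le1/(4ND)$, we have

$$\frac{\Phi(a)}2\le\sigma\le\frac{\Phi(a)}2+\frac1{4D}\le\frac34 .$$

So $\sigma$ is the fractional part of $\sum_G\alpha_Gt_G$, and (5) is solvable exactly when $\sigma\ge\bar p/2$.

The number $\Phi(a)$ is a multiple of $1/D$. If $\Phi(a)\ge p$, then $\Phi(a)\ge\bar p$ and $\sigma\ge\bar p/2$. Otherwise $\Phi(a)\le\bar p-1/D$ and $\sigma\le\bar p/2-1/(4D)$. The bound on $z$ follows from $\sum_G\alpha_G\le3/4$. □

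In Example 1, the smaller moduli $4,9,7,5$ already suffice. With $G=K$ they give

$$(E_{10},E_{11},E_{20},E_{21})=(756,280,540,756),\qquad \alpha_K=\tfrac14+\tfrac19+\tfrac17+\tfrac15 .$$

For $a=(0,1)$, the output is $t_K=-755^2\cdot279$, with residues $(1,0,1,0)$. The fractional part of $\alpha_Kt_K$ is $11/28$, which lies in $[0.35,0.75]$, so $a$ is accepted. For $a=(0,0)$, the residues are $(1,0,0,0)$ and the fractional part is $1/4$, so $a$ is rejected.

## 3. Linear Deterministic Equivalent of Logarithmic Size

### 3.1. Selection of the Cut Points

It remains to recover $c(a)$ from $\beta$. Rational cut points become integers when row $j$ of the probabilistic constraint is multiplied by a common denominator. This takes polynomial time, so we assume in this section that they are integers. Let

$$R_j=2(c_{n_j-1,j}-c_{0j})+1,\qquad T_j=\sum_{i=0}^{2^{\ell_j}-1}(c_{ij}-c_{0j})R_j^{\,i}.$$

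With the constant $g_{j0}=T_j$, continuous variables $g_{j1},\dots,g_{j\ell_j}$, and integer variables $z_j,v_j$, consider

$$g_{j,l+1}=\big[\beta_{jl};\ g_{jl},\ R_j^{-2^l}g_{jl}\big]_{T_j},\qquad 0\le l<\ell_j, \tag{6}$$

$$0\le g_{j\ell_j}-R_jz_j-v_j\le\tfrac12,\qquad 0\le v_j\le R_j-1. \tag{7}$$

**Lemma 7** *For every binary $\beta$, system (6)–(7) has a unique solution, and $v_j=c_{a_jj}-c_{0j}$ in it.*

**Proof:** By induction, the candidates in each switch lie in $[0,T_j]$. Lemma 4 then gives $g_{j\ell_j}=T_jR_j^{-a_j}$.

The digits of $T_j$ in base $R_j$ are at most $(R_j-1)/2$. Those in positions below $a_j$ thus contribute at most $1/2$ to $g_{j\ell_j}$. The digit in position $a_j$ contributes $c_{a_jj}-c_{0j}$, and the higher digits contribute a multiple of $R_j$. Therefore (7) holds exactly when $z_j$ and $v_j$ are the quotient and remainder of $\lfloor g_{j\ell_j}\rfloor$ on division by $R_j$. That remainder is $c_{a_jj}-c_{0j}$. □

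### 3.2. The Deterministic Equivalent

The **length** of a rational coefficient is the larger of the bit lengths of its numerator and denominator.

**Theorem 8** *Let $p$ and the probabilities be rational, and let the cut points be integers of at most $\tau_0$ bits. The mixed-integer linear program* `DELOG`

$$\begin{aligned}\min\ &q^{\mathsf T}x\\ \text{subject to }&Ax\ge b,\quad x\ge0\\ &h_jx\ge c_{0j}+v_j,&&j\in J\\ &(6)\text{–}(7),&&j\in J\\ &(3)\text{ with }G=K\\ &\bar p/2\le\alpha_Kt_K-z\le3/4\\ &\beta\in\{0,1\}^L,\quad z\in\mathbb Z,\quad z_j,v_j\in\mathbb Z,&&j\in J\end{aligned}$$

*is a deterministic equivalent of (1), with the same feasible vectors $x$. The probabilistic constraint is represented by $L$ binary variables, $2d+1$ general integer variables, $2L$ continuous variables, and $8L+5d+2$ inequalities. The new coefficients have length $O(N(L\Lambda+\tau_0))$ and can be computed in polynomial time.*

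**Proof:** *(i)* Any feasible solution of `DELOG` gives a feasible solution of (1): Let $a$ be the grid point encoded by $\beta$. Lemma 6, with $\mathcal G=\{K\}$, gives $\Phi(a)\ge p$. Lemma 7 gives $h_jx\ge c_{a_jj}$ for all $j$. By Lemma 3, the probabilistic constraint holds.

*(ii)* Any feasible solution of (1) extends to one of `DELOG`: Take $a$ from Lemma 3 and let $\beta$ encode it. Lemmas 5 and 7 supply $w,g,z_j,v_j$, with $c_{0j}+v_j=c_{a_jj}\le h_jx$. Lemma 6 supplies $z$.

*(iii)* Size: Systems (3) and (6) together consist of $2L$ switches, each with one continuous variable and four inequalities. Each component adds five inequalities and two integer variables. The probability test adds two inequalities and one integer variable.

*(iv)* Coefficients: The numbers $P_K$, $E_{jl}$ and $\alpha_K$ have length $O(N\Lambda)$, and $M$ has length $O(LN\Lambda)$. Since $2^{\ell_j}<2N$, the numbers $T_j$ and $R_j^{2^l}$ have length $O(N\tau_0)$. All are obtained by polynomially many arithmetic operations and extended Euclidean computations on numbers of polynomial length. □

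Parts *(i)* and *(ii)* apply verbatim with $y_j$ in place of $h_jx$. They give a formulation of $Y$ of size $11L+7d+3$, in which each inequality involves at most four variables. Its total encoding length is $O(LN(L\Lambda+\tau_0))$, which for fixed $d$ is nearly linear in the input.

For illustration, take $d=20$, $p=0.9$, and 50,000 equally likely scenarios without ties. Then $n_j=5{,}001$ and $L=260$. `DEIP` has 100,020 binary variables, and the preprocessed scenario model has 100,000 linking inequalities. `DELOG` adds 821 variables and 2,182 inequalities, but its coefficients can have hundreds of millions of bits.

The residue test can also be inserted into `DEIP` itself. That model selects one cut point per component with binary variables $u_{ij}$ satisfying $\sum_iu_{ij}=1$.

**Corollary 9** *For rational probabilities, all the constraints of* `DEIP` *that exclude $p$-insufficient points can be replaced by $4L+2$ inequalities, $L$ continuous variables, and one general integer variable.*

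**Proof:** Those constraints say that the selected grid point satisfies $\Phi(a)\ge p$. Let $\beta_{jl}$ be the sum of the $u_{ij}$ over the indices $i$ whose digit of weight $2^l$ is one. This expression is binary and satisfies (2). Substitute it in (3) and apply Lemma 6 with $\mathcal G=\{K\}$. □

## 4. Mixed-Binary Deterministic Equivalents

We now return to the class of `DEIP`, in which all integer variables are binary. The cut points may be arbitrary real numbers.

**Lemma 10** *For real numbers $f_0\le\dots\le f_{I-1}$, the set $\{(a,y):a\in\{0,\dots,I-1\},\ y\ge f_a\}$ has a mixed-binary formulation of size $O(\sqrt I)$.*

**Proof:** Let $B=\lceil\sqrt I\rceil$, and repeat the last entry until the list has length $B^2$. Take binary vectors $\lambda$ and $\mu$, indexed by $0,\dots,B-1$, each summing to one. Impose

$$a=\sum_i i\lambda_i+B\sum_e e\mu_e,\qquad a\le I-1,$$

$$y\ge\sum_if_{Be+i}\lambda_i-(f_{I-1}-f_0)(1-\mu_e),\qquad e=0,\dots,B-1.$$

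The inequality with $\mu_e=1$ reads $y\ge f_a$. The others have right-hand side at most $f_0$ and are implied by it. □

### 4.1. Arbitrary Dimension

**Theorem 11** *If the probabilities have common denominator $D$, then $Y$ has a mixed-binary formulation of size $O(L\sqrt N\log(2ND))$.*

**Proof:** Partition $K$ into at most $\lceil\sqrt N\rceil$ groups of at most $\lceil\sqrt N\rceil$ elements. Impose (3) for each group, together with (5). This part has size $O(L\sqrt N)$.

By Lemmas 5 and 6, $|z|\le Z:=1+\max_G(2P_G)^L$, and $\log Z=O(L\sqrt N\Lambda)$. Replace $z$ by $-Z+\sum_e2^e\zeta_e$, using $\lceil\log_2(2Z+1)\rceil$ binary variables $\zeta_e$.

Finally, impose (2), and enforce $y_j\ge c_{a_jj}$ by Lemma 10 at a total cost of $O(d\sqrt N)$. Exactness follows from Lemmas 3 and 6. □

### 4.2. Fixed Dimension and Short Coefficients

For fixed $d$, we can remove both the long coefficients and the logarithmic factors. The constants in this subsection depend on $d$.

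For each $j$, sort $K$ by $r^k_j$, breaking ties arbitrarily, and let $o^k_j\in\{0,\dots,N-1\}$ be the position of $k$. For $S\subseteq K$ and $a\in\mathbb R^d$, define

$$\Psi_S(a)=\sum_{k\in S:\ o^k\le a}\pi_k .$$

Let $\eta=\lceil N^{1/(2d)}\rceil$, so that $N\le\eta^{2d}$ and $\eta^d\le2^d\sqrt N$.

**Lemma 12** *Let $\delta\in\{0,\dots,d\}$, and let $S_1,\dots,S_I\subseteq K$ satisfy $I\le\eta^{d-\delta}$ and $|S_s|\le\eta^{d+\delta}$. There is a mixed-binary system of size $O(\eta^d)$, in $(\lambda,a,\theta)\in\mathbb R^I\times\mathbb R^d\times\mathbb R$ and auxiliary variables, with the following property. Whenever $\lambda$ is the $s$th unit vector and $a\in[-1,N-1]^d$, the system is solvable if and only if $\theta\le\Psi_{S_s}(a)$.*

**Proof:** We use induction on $\delta$.

*(i)* Case $\delta=0$: List the elements of $S_s$ as $k(s,f)$, $f=1,\dots,\eta^d$, padding with dummies of probability zero and position vector zero. For each $f$, take a binary $\zeta_f$ and a continuous $\theta_f$ with

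$$a_j\ge\sum_so_j^{k(s,f)}\lambda_s-N(1-\zeta_f)\quad(j\in J),\qquad\theta_f\le\zeta_f,\qquad\theta_f\le\sum_s\pi_{k(s,f)}\lambda_s .$$

Add $\theta\le\sum_f\theta_f$. The choice $\zeta_f=0$ is always allowed, while $\zeta_f=1$ is allowed exactly when $o^{k(s,f)}\le a$. Hence the largest feasible $\theta$ is $\Psi_{S_s}(a)$.

*(ii)* Construction for $\delta\ge1$: Positions within a component are distinct. So for each $s$ and $j$ we can choose integers $-1=e_{sj0}\le\dots\le e_{sj\eta}=N-1$ such that each slab

$$S_{sji}=\{k\in S_s:e_{sj,i-1}<o^k_j\le e_{sji}\},\qquad i=1,\dots,\eta,$$

has at most $\eta^{d+\delta-1}$ elements. Take binary variables $\mu^j_{si}$ and continuous variables $\underline a_j$ with

$$\sum_i\mu^j_{si}=\lambda_s,\qquad \underline a_j=\sum_{s,i}e_{sj,i-1}\mu^j_{si},\qquad\underline a_j\le a_j\le\sum_{s,i}e_{sji}\mu^j_{si}. \tag{8}$$

For $j=1,\dots,d+1$, write $a^{(j)}=(\underline a_1,\dots,\underline a_{j-1},a_j,\dots,a_d)$.

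For each $j\in J$, the list $(S_{sji})_{s,i}$ satisfies the hypotheses for $\delta-1$. Attach its system, with arguments $(\mu^j,a^{(j)},\theta^j)$. For every $(i_1,\dots,i_d)\in\{1,\dots,\eta\}^d$, add

$$\theta^0\le\sum_s\Psi_{S_s}(e_{s1,i_1-1},\dots,e_{sd,i_d-1})\,\lambda_s+\sum_{j\in J}\Big(1-\sum_s\mu^j_{si_j}\Big). \tag{9}$$

Finally, add $\theta\le\theta^0+\theta^1+\dots+\theta^d$.

*(iii)* Correctness: Let $\lambda$ be the $s$th unit vector. System (8) is solvable, because the intervals $[e_{sj,i-1},e_{sji}]$ cover $[-1,N-1]$. In any solution, each $\mu^j$ is the unit vector of a pair $(s,i_j)$.

The row of (9) with these indices reads $\theta^0\le\Psi_{S_s}(a^{(d+1)})$. Every other row has right-hand side at least one and is redundant. By induction, the attached systems are solvable exactly when $\theta^j\le\Psi_{S_{sji_j}}(a^{(j)})$ for all $j$.

An element of $S_s$ is counted at $a^{(j)}$ but not at $a^{(j+1)}$ exactly when $o^k\le a^{(j)}$ and $o^k_j>\underline a_j$. As $a_j\le e_{sji_j}$, this is equivalent to $o^k\le a^{(j)}$ and $k\in S_{sji_j}$. Telescoping gives

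$$\Psi_{S_s}(a)=\Psi_{S_s}(a^{(d+1)})+\sum_{j\in J}\Psi_{S_{sji_j}}(a^{(j)}).$$

Thus the largest feasible $\theta$ is $\Psi_{S_s}(a)$, for every solution of (8).

*(iv)* Size: Since $I\eta\le\eta^d$, the step adds $O(\eta^d)$ variables and inequalities to $d$ systems of level $\delta-1$. There are at most $d+1$ levels, so the total is $O(\eta^d)$. □

**Theorem 13** *For fixed $d$ and arbitrary real data, $Y$ has a mixed-binary formulation of size $O(\sqrt N)$. Up to sign, each coefficient is $p$, a sum of probabilities $\pi_k$, a cut point, a difference of two cut points, or an integer of magnitude $O(N)$.*

**Proof:** Let $\hat c_{ij}=c_{r^k_jj}$, where $k$ is the element with $o^k_j=i$. This list is nondecreasing in $i$ and starts at $c_{0j}$. We claim that $y\in Y$ if and only if some $a\in\{0,\dots,N-1\}^d$ satisfies

$$\Psi_K(a)\ge p,\qquad y_j\ge\hat c_{a_jj},\quad j\in J. \tag{10}$$

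If (10) holds, every $k$ counted in $\Psi_K(a)$ has $c(r^k)\le y$, so $F(y)\ge p$. Conversely, let $y\in Y$, and let $a_j$ be the last position with $\hat c_{a_jj}\le y_j$. Since $y_j\ge c_{0j}$, this position exists, and every realization that is at most $y$ is counted in $\Psi_K(a)$. This proves the claim.

Model the first condition of (10) by Lemma 12, with $\delta=d$, $I=1$, $S_1=K$, $\lambda_1=1$ and $\theta\ge p$. Model the others by Lemma 10. The list of coefficients can be read off the two constructions. □

## 5. Optimality of the Reformulations

All the lower bounds come from one family of instances. Fix $d\ge2$ and $\nu\ge4$, and put

$$\kappa=\lfloor d(\nu-1)/2\rfloor,\qquad H=d(\nu-1)-\kappa .$$

Choose numbers $0=c_{0j}<c_{1j}<\dots<c_{\nu-1,j}$ for each $j$. Take $p=0.9$ and $10\kappa$ equally likely scenarios. For each $j$ and $i\ge1$, one scenario equals $c_{ij}$ times the $j$th unit vector. All the others equal the origin.

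Since $\kappa\ge\nu-1$, the $c_{ij}$ are exactly the cut points. Thus $n_j=\nu$ and $N=d(\nu-1)+1$. Denote the feasible set by $Y(c)$.

For $y\ge0$, let $a_j(y)=\max\{i\le\nu-1:c_{ij}\le y_j\}$. Such a $y$ fails to cover exactly $\sum_j(\nu-1-a_j(y))$ scenarios, so

$$Y(c)=\Big\{y\ge0:\sum_ja_j(y)\ge H\Big\}. \tag{11}$$

Its minimal points are the vectors $c(a)$ with $a$ in

$$\mathcal M=\Big\{a\in\{0,\dots,\nu-1\}^d:\sum_ja_j=H\Big\}.$$

**Lemma 14** *(a) For every $i$ and $j$, some $a\in\mathcal M$ has $a_j=i$. In particular, $Y(c)$ determines $c$.*

*(b) $|\mathcal M|\ge\nu^{d-1}/d$.*

*(c) If $a\in\mathcal M$, every convex subset of $Y(c)$ containing $c(a)$ lies in $c(a)+\mathbb R^d_+$.*

**Proof:** *(a)* We have $\nu-1\le H\le(d-1)(\nu-1)$. Hence the other components of $a$ can sum to $H-i$.

*(b)* The grid has $\nu^d$ points and at most $d\nu$ levels. The set $\mathcal M$ is a middle level, and a middle level of a product of chains is a largest one (de Bruijn et al., 1951).

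*(c)* Suppose the subset contains a point $y$ with $y_j<c_{a_jj}$. Consider a point $y'\ne c(a)$ on the segment from $c(a)$ to $y$, close enough to $c(a)$. Either $y'$ has a negative component, or $a(y')\le a$ with strict inequality in component $j$. Both cases contradict (11). □

**Theorem 15** *For every $d\ge2$ and $\nu\ge4$, the following statements hold in this family.*

*(i) For $c_{ij}=i(2\nu-i)$, every formulation of $Y(c)$ has at least $(d-1)\log_2\nu-\log_2d\ge L/6$ integer variables.*

*(ii) For all $c$ outside the zero set of a nonzero polynomial, and in particular for some integer $c$, every mixed-binary formulation of $Y(c)$ has size at least $2\sqrt{N-1}-d-1$. The coefficients may be arbitrary real numbers.*

*(iii) For some integer $c$ with entries at most $\nu^2$, every formulation of $Y(c)$ with size $s$ and rational coefficients of length at most $\tau$ satisfies*

$$\tau(s+d+1)^2>\tfrac14(N-1)\log_2\nu .$$

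*General integer variables are allowed in (i) and (iii).*

**Proof:** *(i)* The function $t\mapsto t(2\nu-t)$ is strictly increasing and strictly concave on $[0,\nu-1]$. Let $a\ne a'$ belong to $\mathcal M$, and let $y=(c(a)+c(a'))/2$. Then $a_j(y)\le(a_j+a'_j)/2$, with strict inequality whenever $a_j\ne a_j'$. By (11), $y\notin Y(c)$.

For each $a\in\mathcal M$, choose a solution of the formulation that projects to $c(a)$. If two of these had integer parts congruent modulo two, their midpoint would be a solution, which is impossible. The number of integer variables is thus at least $\log_2|\mathcal M|$, and Lemma 14(b) applies.

For $\nu\ge4$, we have $\log_2d\le\frac12(d-1)\log_2\nu$ and $L\le\frac32d\log_2\nu$. With $d-1\ge d/2$, this gives the bound $L/6$.

*(ii)* Suppose $Y(c)$ has a mixed-binary formulation of size $s<2\sqrt{N-1}-d-1$, with $e$ inequalities. Its array $Q$ of coefficients, including right-hand sides, has

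$$e(s-e+d+1)\le(s+d+1)^2/4<N-1$$

entries.

Fix $j$ and $i\ge1$, and take $a\in\mathcal M$ with $a_j=i$. Fix the binary variables at their values in a solution projecting to $c(a)$. The remaining system defines a polyhedron whose projection is a convex subset of $Y(c)$ containing $c(a)$. By Lemma 14(c), the minimum of $y_j$ over this polyhedron is $c_{ij}$.

This linear program has an optimal dual solution supported on linearly independent rows. By Cramer's rule and strong duality, $c_{ij}=\varphi_{ij}(Q)$ for a rational function $\varphi_{ij}$ that is defined at $Q$. The function depends only on $j$, the dimensions and variable types of the formulation, the binary values, and the choice of a nonsingular minor.

Consequently, only finitely many tuples $(\varphi_{ij})$ can occur as $c$ and the formulation vary. Each tuple consists of $N-1$ rational functions of fewer than $N-1$ indeterminates. These functions are algebraically dependent, so they satisfy a nonzero polynomial relation, and $c$ satisfies it too. The product of these finitely many polynomials is the polynomial in the statement.

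The admissible integer vectors $c$ contain product grids with arbitrarily long sides. Hence this polynomial does not vanish on all of them.

*(iii)* Fix $s$ and $\tau\ge1$. There are at most $(s+1)3^s$ choices of dimensions and variable types. There are at most $(s+d+1)^2/4$ coefficients, each with at most $2^{2\tau+1}$ possible values. This gives at most $2^{2\tau(s+d+1)^2}$ formulations.

Let $X=\frac14(N-1)\log_2\nu$. At most $X^2<2^{2X}$ pairs $(s,\tau)$ satisfy $\tau(s+d+1)^2\le X$. Together they describe fewer than $2^{4X}=\nu^{N-1}$ sets.

Now let each increment $c_{ij}-c_{i-1,j}$ range over $\{1,\dots,\nu\}$. By Lemma 14(a), this produces $\nu^{N-1}$ distinct sets $Y(c)$, so one of them has no such formulation. □

The size in Theorem 8 is at most $21L$, so part *(i)* shows that it is optimal up to an absolute constant on this family. By contrast, at least $\nu^d/4$ grid points of these instances are $p$-insufficient, and `DEIP` has a constraint for each.

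For fixed $d$, part *(ii)* matches Theorem 13. Part *(iii)* shows that $O(\log N)$-bit coefficients force size $\Omega(\sqrt N)$, even with general integer variables. Theorem 13 attains that size on these instances with $O(\log N)$-bit coefficients. Part *(iii)* also shows that size $O(\log N)$ requires coefficients of length $\Omega(N/\log N)$, while `DELOG` uses length $O(N\log^2N)$ on the same instances.

## 6. Conclusion

A joint probabilistic constraint with finitely supported, rational right-hand sides has an exact formulation with $O(\sum_j\log n_j)$ variables and inequalities, computable in polynomial time. For each fixed $d\ge2$, the worst-case minimum size over rational instances with at most $N$ rank vectors is therefore $\Theta(\log N)$. Among mixed-binary formulations it is $\Theta(\sqrt N)$.

We make no claim about the strength of the linear relaxations or about running times. In particular, `DELOG` requires exact arithmetic. Two questions remain when $d$ grows. The mixed-binary bounds of Theorems 11 and 15 then do not match. We also do not know whether size $\sqrt N$ times a polynomial in $d$ and $\log N$ is attainable with short coefficients.
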